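\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\beat}{\mathsf{beat}}
\newcommand{\lag}{\mathsf{lag}}
\newcommand{\exit}{\mathsf{exit}}

\begin{document}

\title{Integer Parameter Synthesis for L/U Automata: Cutoffs, Quantifier Alternation and a Doubly Exponential Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An L/U automaton is a parametric timed automaton in which each parameter bounds clocks only from below or only from above. Its \emph{feasible region} is the set of parameter valuations under which a given property holds. Emptiness and universality of this region are decidable, but the region cannot be synthesized in general. We study what can be computed for natural-number parameters, dense time and any number of clocks. The properties are reachability, safety and time-divergent B\"uchi acceptance. There are four results.
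i) The region is computable exactly outside the wedges in which a lower-bound and an upper-bound parameter are within a computable constant factor of each other.
ii) Feasibility under an arbitrary prefix of quantifiers over the parameters is PSPACE-complete. It stays decidable with Presburger constraints that do not mix the two kinds of parameters, and the solution set is effectively semilinear if the free parameters are of one kind.
iii) Deciding whether the region is a finite union of boxes is EXPSPACE-complete, and the boxes can be computed when it is.
iv) Even if all parameters are of one kind, a quantifier-free description by linear inequalities can require doubly exponential size, and comparing two regions is EXPSPACE-complete. This answers a question of Bozzelli and La Torre in the negative.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The timing constants of a real-time system are seldom chosen by one party at one time. A designer fixes a time-out, the environment imposes a delay, and an operator may then adjust a second time-out. To ask whether the system can work is therefore to ask a question with several quantifiers. To ask how it should be configured is to ask for a set of values.

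\emph{Parametric timed automata} (PTAs) \cite{AHV93} extend timed automata \cite{AD94} with such unknown constants. The \emph{parameter synthesis problem} asks for the \emph{feasible region}, the set of all valuations under which a property holds. Emptiness of this region is already undecidable for one integer parameter \cite{BBLS15}, and for two clocks with two integer parameters \cite{TW26}.

\subsection{Decidable problems for L/U automata}
The best known restriction that allows any number of clocks and parameters is that of \emph{L/U automata} \cite{HRSV02}. Each parameter serves only as a lower bound or only as an upper bound. In \emph{L-automata} and \emph{U-automata} just one kind occurs.

For L/U automata, emptiness \cite{HRSV02} and universality \cite{BL09} of the region are decidable. These are the questions with one block of quantifiers. For L-automata and U-automata with integer parameters, Bozzelli and La Torre \cite{BL09} compute the whole region as a linear constraint of size doubly exponential in the number of parameters. They left open whether one exponential suffices (see also \cite[Sect.~5.6]{And19}). With both kinds of parameters, the region cannot be computed in any form that can be tested against equalities between parameters \cite{JLR15}.

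Our starting point is the approach of Dai, Liu, Liu and Chen \cite{DLLC18}. For one parametric clock, they look for a \emph{cutoff} beyond which the value of a parameter is irrelevant, and they treat L-automata and U-automata by recursion on the values below it. For general L/U automata they turn to learning the boundary of the region from samples. We show that general L/U automata have cutoffs too, provided that one cuts off the \emph{ratios} between parameters as well as their values.

\subsection{Our contribution}
Parameters range over $\NN$ throughout, and the number of clocks is arbitrary.

First, we prove a cutoff theorem (Theorem~\ref{th:cutoff}). There is a computable $K$ with the following property. If each lower-bound parameter differs from each upper-bound parameter by a factor of at least $K$, then feasibility depends only on the values truncated at $K$ and on the order of the parameters. This gives the region exactly outside finitely many wedges. It also locates the boundary everywhere up to a constant factor.

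Second, we allow quantifiers to alternate. With an arbitrary prefix, the problem is PSPACE-complete (Theorem~\ref{th:prefix}), so it is no harder than verifying a timed automaton. We then consider first-order formulas that combine several automata with linear constraints. Each variable must act on all automata in the same direction, and variables of opposite directions must not be compared. Such a formula defines an effectively semilinear set whenever its free variables share one direction (Theorem~\ref{th:logic}). None of these three conditions can be dropped. We give no complexity bound for this general form.

Third, we decide for which L/U automata a cutoff on values alone exists, that is, whether the region is a finite union of boxes. If it is, we compute it (Theorem~\ref{th:boxes}).

Fourth, we prove lower bounds (Theorem~\ref{th:lower}). The double exponential of \cite{BL09} is unavoidable, both for L-automata and for U-automata. Equality and inclusion of their regions are EXPSPACE-complete, and so is the box problem.

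\subsection{Related work}
The closest work is \cite{BL09}. It obtains bounds on large parameter values by pumping runs. It also shows that emptiness and universality remain PSPACE-complete under linear constraints that do not compare the two kinds of parameters. Alternating quantifiers create many time scales, and a run must be pumped at one scale without breaking a deadline at the next. The nested loops that we use for this purpose are in the spirit of stabilization in the theory of distance automata \cite{Sim94}. Alternating quantification over magnitudes, and its analysis by nonstandard methods, appear for logics on words in \cite{Col13}.

The recursion in Theorem~\ref{th:boxes} is that of \cite{BL09,DLLC18} and goes back to \cite{VJ85}. What we add is the test that tells when it applies to two kinds of parameters. We do not use the cutoff stated in \cite{DLLC18} for one parametric clock, because it fails in the presence of a second, non-parametric clock. If $y$ is reset whenever $y=2$ and the target is guarded by $x=p\wedge y=0$, the region consists of the even numbers.

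Our lower bound borrows repeated squaring and complementary counters from Lipton \cite{Lip76}. The EXPSPACE-completeness result of \cite{GH20} concerns a different problem, emptiness with two parametric clocks and one unrestricted parameter. Other decidable cases restrict the model to one parametric clock \cite{AHV93,BBLS15,BR07} or to bounded parameters \cite{JLR15,ALR23}. A survey is given in \cite{And19}.

\subsection{Organization}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:cutoff} proves the cutoff theorem, and Section~\ref{sec:quant} applies it to quantified problems. Section~\ref{sec:boxes} treats unions of boxes and the lower bounds. Section~\ref{sec:con} concludes.

\section{Parametric Timed Automata}
\label{sec:pre}

\subsection{Preliminaries}
Let $X$ be a finite set of clocks and $P$ a set of $m$ parameters. A \emph{linear expression} is $e=c_0+\sum_i c_ip_i$ with integer coefficients. Its \emph{norm} is $\sum_{i\ge0}|c_i|$. Its value under a \emph{valuation} $\gamma\in\NN^P$ is written $e[\gamma]$. An \emph{atom} has the form $x-y\prec e$, where $x,y\in X\cup\{0\}$ and ${\prec}\in\{<,\le\}$.

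\begin{definition}[PTA]
A PTA $\TA$ has finitely many locations, one of them initial, and finitely many transitions, some of them marked. Each location has an invariant. Each transition has a guard and a set of updates $x:=b$ with $b\in\NN$. Guards and invariants are conjunctions of atoms.
\end{definition}

A valuation $\gamma$ turns $\TA$ into a timed automaton $\TA[\gamma]$. A run starts with all clocks at $0$ and is a sequence of \emph{steps}. Each step is a nonnegative real delay followed by a transition, subject to guards and invariants.

\subsection{L/U automata and their feasible regions}
We consider two kinds of property $\psi$. The \emph{reachability property} $\exists\Diamond\phi$ says that some reachable state satisfies $\phi$, a positive Boolean combination of locations and atoms. The \emph{B\"uchi property} says that some time-divergent run takes infinitely many marked transitions. The feasible region is
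\[\Gamma=\Gamma(\TA,\psi)=\{\gamma\in\NN^P\mid \TA[\gamma]\models\psi\}.\]
The region of a safety property $\forall\Box\neg\phi$ is the complement of that of $\exists\Diamond\phi$, so it needs no separate treatment.

\begin{definition}[L/U automata]
The pair $(\TA,\psi)$ is an L/U automaton if $P=L\uplus U$ and, in every atom of $\TA$ and $\psi$, the parameters in $L$ have coefficients $\le0$ and those in $U$ have coefficients $\ge0$. It is an L-automaton if $U=\emptyset$ and a U-automaton if $L=\emptyset$. Its size $s$ is the length of its description, with numbers in binary.
\end{definition}

Write $\gamma\sqsubseteq\gamma'$ if $\gamma(l)\ge\gamma'(l)$ for all $l\in L$ and $\gamma(u)\le\gamma'(u)$ for all $u\in U$. Passing from $\gamma$ to $\gamma'$ weakens every atom, so $\Gamma$ is upward closed under $\sqsubseteq$ \cite{HRSV02}. The \emph{order type} of $\gamma$ is the set $\{(l,u)\in L\times U\mid\gamma(l)<\gamma(u)\}$.

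\subsubsection*{Example 1}
A client receives a reply under the guard $x\ge l\wedge y\le u$. Here $l$ is the latency of the server and $u$ is a session time-out. If no clock is reset, the region is $l\le u$. The reply is then reachable under the prefix $\forall l\,\exists u$ but not under $\exists u\,\forall l$. After adding a keep-alive loop with guard $1\le y\le u$ that resets $y$, it is reachable under both.

\subsection{A normal form}
\begin{lemma}
\label{lem:normal}
Every L/U automaton can be transformed into one with the same region that has no invariants, only resets to $0$, and only atoms $x\prec e$, $-x\prec e$ and $0\prec e$. It has two special clocks $t$ and $z$ such that:
\begin{enumerate}
\item every guard contains $t\le1$, and $t$ is reset exactly by the \emph{ticks}, which are loops with guard $t=1$;
\item the property is that some run resets both $t$ and $z$ infinitely often.
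\end{enumerate}
It has $O(s)$ clocks. Its number of locations and the norms of its expressions are at most $2^{s^{O(1)}}$.
\end{lemma}
\begin{proof}
Reduce $\exists\Diamond\phi$ to the B\"uchi property by adding a sink with a marked loop, entered by one transition for each disjunct of a disjunctive normal form of $\phi$. Add a new initial transition that resets all clocks. Store in the location the constant last assigned to each clock, and shift the atoms accordingly. Invariants are convex, so it suffices to check them in the guards on entry and on exit, as in \cite{DLLC18}.

Atoms with two clocks are removed as in \cite{BPDG98}, but without testing their negations. Keep one bit for each such atom $x-y\prec e$. A transition that resets $x$ or $y$ either clears the bit, or sets it and tests the atom with the reset clocks replaced by $0$. Guards ask for the bit in place of the atom. The signs of all coefficients are preserved.

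Finally, add $t$ with a tick at every location, and add $z$, reset exactly by the marked transitions.
\end{proof}

The locations of the normal form have names of polynomial length, and its transitions can be generated on the fly. By the region construction \cite{AD94}, whether $\gamma\in\Gamma$ is decidable in space polynomial in $s$ and the bit length of $\gamma$.

\section{A cutoff theorem for L/U automata}
\label{sec:cutoff}
The main theorem of this section has an auxiliary number $C$, which will be needed in Section~\ref{sec:quant}.

\begin{theorem}[Cutoff]
\label{th:cutoff}
Given an L/U automaton and $C\in\NN$, one can compute $K_C>C$ with the following property. Let $D_C$ be the set of valuations $\gamma$ such that, for all $l\in L$ and $u\in U$, the smaller of $\gamma(l),\gamma(u)$ is at most $C$, or the larger is at least $K_C$ times the smaller. If $\gamma,\gamma'\in D_C$ have the same order type and
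\[\min(\gamma(p),K_C)=\min(\gamma'(p),K_C)\quad\text{for all }p\in P,\]
then $\gamma\in\Gamma$ if and only if $\gamma'\in\Gamma$.

Consequently $\Gamma\cap D_C$ is computable as a Boolean combination of linear inequalities. For $m\ge1$ we have $K_0\le2^{s^{O(m)}}$.
\end{theorem}

The set $D_0$ omits only the wedges $\gamma(l)/K_0<\gamma(u)<K_0\gamma(l)$. For L-automata and U-automata it omits nothing.

Take the automaton in normal form, with $n$ locations, $k$ clocks, at most $m$ parameters and norms at most $M\ge1$. There are at most $R=k!\,2^k(2M+2)^k$ clock regions for the maximal constant $M$ \cite{AD94}. Put
\[S=2^k\,nR\,(m+2)^{2k},\qquad \kappa=\kappa(M)=4M(2S)^{m+2}.\]
Call $\gamma$ \emph{separated} if all its values are at least $\kappa$ and, for all $l\in L$ and $u\in U$, one of $\gamma(l),\gamma(u)$ is at least $\kappa$ times the other. The theorem will follow from a special case.

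\begin{proposition}
\label{prop:sep}
Two separated valuations of the same order type are both feasible or both infeasible.
\end{proposition}

The proof has three steps.
\begin{enumerate}
\item Define a finite graph, and a notion of witness in it, from the order type alone.
\item Turn an accepting run under any separated valuation of this type into a witness.
\item Turn a witness into an accepting run under any separated valuation of this type.
\end{enumerate}

\subsection{The graph of an order type}
Let $\gamma$ be separated. Put two parameters of $L$ in the same \emph{group} if no parameter of $U$ has a value between theirs. Number the groups $1,\dots,h$ in increasing order. Let $\mu_i$ and $\lambda_i$ be the least and the greatest value in group $i$, and let $\lambda_0=1$. The parameters in group $i$ have \emph{level} $i$. A parameter of $U$ has level $i$ if exactly $i-1$ groups lie below it.

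Consider an atom whose expression $e$ contains parameters. Let $p$ be one of greatest value, and let $i$ be its level. The number $1$ and the values of the parameters of the other kind in $e$ are at most $\gamma(p)/\kappa$. Hence $\gamma(p)/2\le|e[\gamma]|\le M\gamma(p)$, and $e[\gamma]$ is positive exactly when $p\in U$.

If $p\in U$, then $-x\prec e$ and $0\prec e$ are always true. We call $x\prec e$ a \emph{short atom of level $i$} on $x$. It satisfies
\begin{equation}
\label{eq:short}
e[\gamma]\ge\kappa\lambda_{i-1}/2,\qquad e[\gamma]\le M\mu_i/\kappa\ \text{ if }i\le h.
\end{equation}
If $p\in L$, then $x\prec e$ and $0\prec e$ are always false. We call $-x\prec e$ a \emph{long atom of level $i$} on $x$. It satisfies
\begin{equation}
\label{eq:long}
\mu_i/2\le -e[\gamma]\le M\lambda_i .
\end{equation}
Delete the atoms just found to be true, and the transitions that contain one found to be false. This classification depends only on the order type.

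A \emph{node} is a tuple $(q,\rho,g^-,g^+)$ consisting of a location, a clock region and two maps $g^-,g^+\colon X\to\{0,\dots,h+1\}$. The maps are a lower and an upper estimate of the scale of each clock. There are at most $S/2^k$ nodes. The initial node has the initial location, the zero region and both maps equal to $0$. Every edge has a level and a \emph{reset set} $Z\subseteq X$. The reset set of a path is the union of those of its edges.

\begin{definition}[Edges, loops and witnesses]
\leavevmode
\begin{itemize}
\item Take a transition from $q$ to $q'$ that resets $Z$, a time successor $\hat\rho$ of $\rho$, and a map $\hat g\ge g^+$. Suppose that the parameter-free atoms of the guard hold in $\hat\rho$, that $\hat g(x)<i$ for each of its short atoms of level $i$ on $x$, and that $g^-(x)\ge i$ for each of its long atoms of level $i$ on $x$. Then there is an \emph{edge of level $0$} with reset set $Z$ from $(q,\rho,g^-,g^+)$ to $(q',\hat\rho[Z],g^-[Z],\hat g[Z])$. Here $[Z]$ sets the entries in $Z$ to $0$.
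\item For $1\le i\le h+1$, an \emph{$i$-loop} at $(q,\rho,g^-,g^+)$ is a path from this node to itself, made of edges of level less than $i$, whose reset set $Z$ contains $t$ and satisfies $g^+(x)\ge i$ for all $x\notin Z$.
\item For $i\le h$, each such loop gives an \emph{edge of level $i$} with reset set $Z$ out of this node. The edge replaces $g^-(x)$ by $\max(g^-(x),i)$ for all $x\notin Z$ and changes nothing else.
\item A \emph{witness} is a path from the initial node, followed by an $(h+1)$-loop whose reset set contains $z$.
\end{itemize}
\end{definition}

Any $i$-loop can be replaced by one with the same reset set and at most $S$ edges. To see this, take a shortest path in the graph whose vertices pair a node with the set of clocks reset so far.

\subsection{From runs to witnesses}
\begin{lemma}
\label{lem:complete}
If a separated valuation $\gamma$ is feasible, then the graph of its order type has a witness.
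\end{lemma}
\begin{proof}
For $i\le h$, let $a_i$ be the greatest power of $S$ with $a_i\le\mu_i/(8S)$. Then $a_i>\mu_i/(8S^2)>M\mu_i/\kappa$. Since $\mu_{i+1}\ge\kappa^2\mu_i$, the $a_i$ increase strictly. Let $a_{h+1}$ be a still greater power of $S$ that exceeds all bounds of short atoms. By \eqref{eq:short}, each $a_i$ exceeds the bounds of the short atoms of level $i$. Moreover $Sa_i$ divides $a_{i+1}$.

Fix an accepting run. It ticks at every positive integer time, and we regard its start as a tick. For $1\le i\le h$, the ticks at the multiples of $Sa_i$ cut the run into \emph{$i$-blocks}. We translate the run into a path in chronological order. Each step becomes an edge of level $0$ with the actual clock regions. The value $\hat g(x)$ is the number of indices $i$ such that $x\ge a_i$ after the delay.

In each $i$-block we also insert one edge of level $i$. The block has $S+1$ \emph{checkpoints}: its start and its ticks at multiples of $a_i$. At each checkpoint we record the current node, after any insertions of lower level due there. Two of the recorded nodes coincide. At the first repetition, consider the path between the two occurrences.

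This path consists of whole $j$-blocks for every $j<i$. It contains no edge of level $i$ or more, since edges of higher level are inserted only between $i$-blocks. The loop behind each of its inserted edges lies within it. Its reset set $Z$ is therefore the set of clocks that the run actually resets between the two checkpoints. So $t\in Z$. Every $x\notin Z$ has value at least $a_i$ at the second checkpoint, which gives $g^+(x)\ge i$. The path is thus an $i$-loop, and we insert its edge at this point. The insertion changes only $g^-$.

We check that each edge of level $0$ exists when it is needed. If the run passes a short atom of level $i$ on $x$, then $x<a_i$, so $\hat g(x)<i$. If it passes a long atom of level $i$ on $x$, then $x\ge\mu_i/2\ge4Sa_i$ by \eqref{eq:long}. A whole $i$-block has then been completed since the last reset of $x$. The edge inserted in that block made $g^-(x)\ge i$, and $g^-(x)$ has not decreased since.

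Finally, some node occurs at infinitely many of the ticks at multiples of $a_{h+1}$, recorded after all insertions due there. Choose two occurrences with a reset of $z$ between them. By the argument above, the path between them is an $(h+1)$-loop.
\end{proof}

\subsection{From witnesses to runs}
\begin{lemma}
\label{lem:sound}
If the graph of an order type has a witness, then every separated valuation $\gamma$ of this type is feasible.
\end{lemma}
\begin{proof}
Choose a witness whose initial path has fewer than $S$ edges and whose final loop has at most $S$ edges. For each edge of positive level, fix a loop of at most $S$ edges that gives it. We build a run while ignoring the short and long atoms, and then verify them.

To \emph{execute} an edge of level $0$, delay into the region $\hat\rho$ and take the transition. This is possible from every point of $\rho$ and takes time at most $1$. To execute an edge of level $i\ge1$, traverse its loop repeatedly, executing each edge, until more than $M\lambda_i$ time units have passed at the end of a traversal. Every traversal resets exactly the clocks in the reset set. In particular it ticks, so the repetition ends.

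Let $d_i$ bound the duration of an execution of an edge of level at most $i$. We may take $d_0=1$ and $d_i=M\lambda_i+Sd_{i-1}$, so
\begin{equation}
\label{eq:dur}
d_i\le(2S)^iM\lambda_i .
\end{equation}
Execute the initial path, and then traverse the final loop forever. We count this last part as one execution of level $h+1$. The resulting run resets $t$ and $z$ infinitely often.

\emph{Long atoms.} Every execution preserves the following statement about the current node and clock values: if $g^-(x)=j\ge1$, then $x>M\lambda_j$. This is clear for level $0$. For level $i$, each traversal preserves it by induction. The clocks whose entry is raised at the end have not been reset for more than $M\lambda_i$ time units. So the statement always holds, and all long atoms are satisfied by \eqref{eq:long}.

\emph{Short atoms.} Suppose a step tests a short atom of level $i$ on $x$. Let $J$ be the sequence of steps after the previous reset of $x$ (or from the start), up to and including this step. The tested value is the duration of $J$. The entry $g^+(x)$ decreases only at steps that reset $x$. Hence $g^+(x)<i$ at the start of every step of $J$.

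In an execution of level $j\ge i$, the sequence $J$ meets at most two traversals of the loop. Otherwise a whole traversal would lie in $J$ before its last step. That traversal starts with $g^+(x)<j$, so it resets $x$ by the definition of a $j$-loop. This is impossible.

Let $f_j$ be the supremum of the time that $J$ spends within one execution of level at most $j$. Then $f_{i-1}\le d_{i-1}$, and $f_j\le2Sf_{j-1}$ for $j\ge i$. The whole run consists of at most $S$ executions. By \eqref{eq:dur}, the tested value is at most
\[Sf_{h+1}\le S(2S)^{h+1}M\lambda_{i-1}<\kappa\lambda_{i-1}/2 .\]
The atom is satisfied by \eqref{eq:short}.
\end{proof}

Lemmas~\ref{lem:complete} and~\ref{lem:sound} prove Proposition~\ref{prop:sep}.

\subsection{The proof of the cutoff theorem}
\begin{proof}[Proof of Theorem~\ref{th:cutoff}]
Put $C_0=C$, $C_{j+1}=\kappa(M(C_j+1))$ and $K_C=C_{m+1}$. One of the $m+1$ open intervals $(C_j,C_{j+1})$ contains no value of $\gamma$. It contains no value of $\gamma'$ either, and the two valuations agree on the parameters with values at most $C_j$.

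Substitute these common values into the automaton. The norms are now at most $M(C_j+1)$. On the remaining parameters, both valuations are at least $C_{j+1}>C$. By the definition of $D_C$, they are separated for the new automaton. Proposition~\ref{prop:sep} gives the first claim.

Truncated values and order types divide $D_C$ into finitely many cells defined by linear inequalities. Testing one point of each nonempty cell computes $\Gamma\cap D_C$. Finally, $\kappa(M')\le(2M')^{s^{O(1)}}$ for all $M'\ge1$. Iterating this $m+1$ times gives the bound on $K_0$.
\end{proof}

\section{Parameter synthesis with quantifiers}
\label{sec:quant}

\subsection{Arbitrary quantifier prefixes}
\begin{theorem}
\label{th:prefix}
Given an L/U automaton, an ordering $p_1,\dots,p_m$ of its parameters and quantifiers $Q_i\in\{\exists,\forall\}$ over $\NN$, it is PSPACE-complete to decide whether
\[Q_1p_1\cdots Q_mp_m\colon\ (p_1,\dots,p_m)\in\Gamma .\]
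\end{theorem}
\begin{proof}
By monotonicity, we may substitute $0$ for each existential parameter in $L$ and each universal parameter in $U$. Renumber the others as $p_1,\dots,p_r$. In the evaluation game, the existential player now chooses the parameters in $U$ and the universal player those in $L$. We claim that the sentence holds exactly when the valuation $\gamma^*(p_i)=\kappa^i$ is feasible.

Either player can keep shadow values $\hat\gamma$, starting from $\hat\gamma(p_0)=1$. On her own turn she plays $\hat\gamma(p_i)=\kappa\hat\gamma(p_{i-1})$. When the opponent plays $b$, she records $\hat\gamma(p_i)=\max(b,\kappa\hat\gamma(p_{i-1}))$. The shadow valuation is separated and has the order type of $\gamma^*$.

Let $\gamma$ be the valuation actually played. If the existential player follows this strategy, then $\hat\gamma\sqsubseteq\gamma$. If the universal player follows it, then $\gamma\sqsubseteq\hat\gamma$. By Proposition~\ref{prop:sep}, the former wins when $\gamma^*$ is feasible and the latter wins otherwise.

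The valuation $\gamma^*$ has polynomial bit length, so it can be tested in PSPACE. Hardness holds already without parameters \cite{AD94}.
\end{proof}

\subsection{Inner and outer approximations}
Under linear constraints, the players can no longer move to extreme values. We then need information inside the wedges. Let $E_C=D_0\cup\dots\cup D_C$ and define
\begin{align*}
\In_C&=\{\gamma\mid \delta\sqsubseteq\gamma\text{ for some }\delta\in E_C\cap\Gamma\},\\
\Out_C&=\{\gamma\mid \gamma\sqsubseteq\delta\text{ for no }\delta\in E_C\setminus\Gamma\}.
\end{align*}
By Theorem~\ref{th:cutoff}, Presburger formulas for both sets can be computed. We have $\In_C\subseteq\Gamma\subseteq\Out_C$. As $C$ grows, $\In_C$ increases and $\Out_C$ decreases.

\begin{lemma}
\label{lem:approx}
Let $F=K_C^{2m}$, $\gamma\in\Out_C$ and $\gamma\sqsubseteq\gamma'$. Then $\gamma'\in\In_C$ under either of the following conditions.
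\begin{enumerate}
\item Every $u\in U$ has $\gamma(u)\le C$ or $\gamma'(u)\ge F\gamma(u)$.
\item Every $l\in L$ has $\gamma'(l)\le C$ or $\gamma(l)\ge F\gamma'(l)$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to find $\delta\in D_C$ with $\gamma\sqsubseteq\delta\sqsubseteq\gamma'$. Such a $\delta$ is feasible because $\gamma\in\Out_C$, and then $\gamma'\in\In_C$.

In the first case, let $\delta$ agree with $\gamma$ except on those $u\in U$ with $\gamma(u)>C$. For each of them, consider the numbers $K_C^{2j}\gamma(u)$ with $0\le j\le m$. Each open interval $(\gamma(l)/K_C,K_C\gamma(l))$ contains at most one of these numbers. Let $\delta(u)$ be one that lies in none of the intervals. In the second case, start from $\gamma'$ and scale its values on $L$ in the same way.
\end{proof}

For $C=0$, the lemma locates the boundary of $\Gamma$ up to a constant factor. The computable set $\In_0$ contains only feasible valuations. Every feasible valuation enters it when its upper-bound parameters are multiplied by $K_0^{2m}$.

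\subsection{Quantifiers with linear constraints}
\begin{definition}[Polarized formulas]
Variables range over $\NN$, and each is either \emph{positive} or \emph{negative}. Polarized formulas are built with $\wedge,\vee,\exists,\forall$ from the following literals:
\begin{itemize}
\item linear inequalities whose variables have the same sign;
\item $\Gamma(\bar v)$, where $\Gamma$ is the region of an L/U automaton, with positive variables for $U$ and negative variables for $L$;
\item $\neg\Gamma(\bar v)$, with positive variables for $L$ and negative variables for $U$.
\end{itemize}
Different literals may use different automata.
\end{definition}

Every Presburger constraint on variables of one sign is expressible. An example of a polarized formula is
\[\forall\bar l\,\big(\alpha(\bar l)\to\exists\bar u'\,(\beta(\bar u,\bar u')\wedge\Gamma(\bar l,\bar u,\bar u'))\big).\]
It defines the time-outs $\bar u$ which, for all latencies allowed by $\alpha$, can be completed to a feasible valuation within a budget~$\beta$.

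\begin{theorem}[Quantified synthesis]
\label{th:logic}
Given a polarized formula whose free variables all have the same sign, one can compute an equivalent Presburger formula. In particular, the truth of polarized sentences is decidable.
\end{theorem}

Given $\theta$, obtain $\theta_C^{\rm in}$ by replacing each literal $\Gamma$ with $\In_C$ and each literal $\neg\Gamma$ with $\neg\Out_C$. Obtain $\theta_C^{\rm out}$ by replacing $\Gamma$ with $\Out_C$ and $\neg\Gamma$ with $\neg\In_C$. These are Presburger formulas with
\[\theta_C^{\rm in}\Rightarrow\theta_{C+1}^{\rm in}\Rightarrow\theta\Rightarrow\theta_{C+1}^{\rm out}\Rightarrow\theta_C^{\rm out}.\]
The algorithm tries $C=0,1,2,\dots$ until $\theta_C^{\rm in}$ and $\theta_C^{\rm out}$ are equivalent, and returns either of them. Its answer is correct. The point is that it terminates, although $\In_C$ and $\Out_C$ themselves need never meet.

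We use two standard facts \cite{Mar02}. First, the theory of $(\ZZ,+,<,0,1)$ has an $\omega$-saturated model $G$. This means that every finitely satisfiable set of formulas, in finitely many variables and with finitely many constants from $G$, has a solution in $G$. Second, two tuples have the same \emph{type}, that is, satisfy the same formulas, if they have the same residues modulo every positive integer and give the same sign to every integer affine form.

For positive elements of the divisible hull of $G$, write $x\ll y$ if $jx<y$ for all $j\in\NN$. They have the same \emph{magnitude} if neither $x\ll y$ nor $y\ll x$. The magnitude of a negative element is that of its absolute value. The least magnitude is that of $1$, and elements of greater magnitude are \emph{infinite}. For tuples, write $\bar a\lhd\bar a'$ if they have the same type and
\[1\ll f(\bar a)\quad\text{implies}\quad f(\bar a)\ll f(\bar a')\]
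for every integer affine form $f$. Thus the finite entries stay fixed and the infinite ones grow in magnitude.

\begin{lemma}
\label{lem:stretch}
Let $\bar a\lhd\bar a'$. For every $c\in G$ there is $c'\in G$ with $\bar ac\lhd\bar a'c'$. For every $c'\in G$ there is $c\in G$ with $\bar ac\lhd\bar a'c'$.
\end{lemma}
\begin{proof}
Let $V$ and $V'$ be the $\QQ$-spans of $1,\bar a$ and of $1,\bar a'$. Let $\iota\colon V\to V'$ be the linear order isomorphism that matches the generators. These spaces have finitely many magnitudes, since elements of distinct magnitudes are linearly independent.

Given $c$, let $W=V+\QQ c$. Suppose first that every magnitude in $W$ occurs in $V$. By saturation, choose any $c'$ such that $\bar ac$ and $\bar a'c'$ have the same type. The extension of $\iota$ to $W$ preserves equality of magnitudes. So it raises every infinite magnitude, as $\iota$ does.

Otherwise, some $d=\varepsilon(c-v)>0$, with $\varepsilon=\pm1$ and $v\in V$, has a new magnitude. Choose positive $x,y\in V$ of the nearest magnitudes with $x\ll d\ll y$. If there is no such $y$, omit the conditions on it. We seek $c'$ with the residues of $c$ such that $d'=\varepsilon(c'-\iota v)$ satisfies
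\[\max(d,\iota x)\ll d'\ll\iota y .\]
We have $d\ll y\ll\iota y$ and $\iota x\ll\iota y$. So finitely many of these requirements ask only for a given residue in an interval of infinite length. By saturation, $c'$ exists.

Every element of $W$ has the form $w+rd$ with $w\in V$ and $r\in\QQ$. If it is nonzero, it has the sign and the magnitude of its dominant term. The corresponding term dominates in $\iota w+rd'$. Hence the types agree. Since $d\ll d'$, every infinite magnitude is raised.

Given $c'$ instead, argue in the same way. A new magnitude $d'$ with $\iota x\ll d'\ll\iota y$ is matched by $d$ with $x\ll d\ll\min(y,d')$. This is possible because $x\ll y$, and because $x$ is finite or $x\ll\iota x$, which gives $x\ll d'$.
\end{proof}

In the next lemma, formulas are evaluated over the nonnegative elements of $G$. The tuples $\bar a,\bar a'$ assign the positive free variables and $\bar b$ assigns the negative ones. The index $C$ ranges over the ordinary natural numbers.

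\begin{lemma}
\label{lem:transfer}
Let $\theta$ be polarized and let $\bar a\lhd\bar a'$. If $\theta_C^{\rm out}(\bar a,\bar b)$ holds for all $C$, then $\theta_C^{\rm in}(\bar a',\bar b)$ holds for some $C$.
\end{lemma}
\begin{proof}
We use induction on $\theta$. A linear inequality involves only $\bar a$ or only $\bar b$, so its truth value does not change.

For an automaton literal, take $C$ at least as large as every finite entry of $\bar a$. For this $C$, Lemma~\ref{lem:approx} is a Presburger sentence, so it holds in $G$. Every infinite entry satisfies $a_i'\ge Fa_i$. For a literal $\Gamma$, apply condition 1) with $\gamma=(\bar a,\bar b)$ and $\gamma'=(\bar a',\bar b)$. For a literal $\neg\Gamma$, condition 2) holds with $\gamma=(\bar a',\bar b)$ and $\gamma'=(\bar a,\bar b)$. Here $\gamma'\notin\In_C$, so $\gamma\notin\Out_C$, as required.

The cases $\wedge$ and $\vee$ follow because the outer formulas strengthen and the inner formulas weaken as $C$ grows.

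Let $\theta=\exists v\,\eta$. By saturation, a single value $c$ of $v$ satisfies all the $\eta_C^{\rm out}$. If $v$ is positive, choose $c'$ by Lemma~\ref{lem:stretch}. If $v$ is negative, let $c'=c$. The induction hypothesis makes $c'$ a witness for some $\theta_C^{\rm in}(\bar a',\bar b)$.

Let $\theta=\forall v\,\eta$, and suppose that every $\theta_C^{\rm in}(\bar a',\bar b)$ fails. By saturation, a single value $c'$ falsifies all the $\eta_C^{\rm in}$. If $v$ is positive, choose $c$ by Lemma~\ref{lem:stretch}. If $v$ is negative, let $c=c'$. All the $\eta_C^{\rm out}$ hold at $\bar a,\bar b,c$, which contradicts the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:logic}]
Suppose that the algorithm does not stop. The formulas $\theta_C^{\rm out}\wedge\neg\theta_C^{\rm in}$ are then satisfiable, and they strengthen as $C$ grows. So they have a common solution in $G$.

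If the free variables are negative, this contradicts Lemma~\ref{lem:transfer} with $\bar a$ and $\bar a'$ empty. If they are positive, call the solution $\bar a$. Starting from the empty tuples, Lemma~\ref{lem:stretch} gives $\bar a'$ with $\bar a\lhd\bar a'$. By Lemma~\ref{lem:transfer}, some $\theta_C^{\rm in}$ holds at $\bar a'$. It then holds at $\bar a$, which has the same type. This is again a contradiction.
\end{proof}

\begin{remark}
Each restriction is needed. Emptiness is undecidable for PTAs with one integer parameter \cite{BBLS15}. Splitting that parameter into $l$ and $u$, as in \cite{BL09,JLR15}, shows that $\exists l\,\exists u\,(l=u\wedge\Gamma(l,u))$ is undecidable. This excludes linear constraints that mix signs. It excludes free variables of both signs, since a Presburger formula for $\Gamma(l,u)$ would decide the sentence. It also excludes literals that violate the sign rule, since $l\le u$ and $l<u$ are feasible regions, and $l=u$ is $l\le u\wedge\neg(l<u)$.
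\end{remark}

\section{Explicit synthesis and its complexity}
\label{sec:boxes}

\subsection{Regions that are finite unions of boxes}
A \emph{box} is a product of intervals of $\NN$, possibly unbounded. A region is a finite union of boxes exactly when membership depends only on the values truncated at some constant.

\begin{theorem}
\label{th:boxes}
One can decide in exponential space whether the region of an L/U automaton with $m\ge1$ parameters is a finite union of boxes. If it is, one can compute such a union in which the number of boxes and their finite endpoints are at most $2^{s^{O(m)}}$. For L-automata and U-automata it always is.
\end{theorem}
\begin{proof}
We use recursion on the number of parameters. With none, we test the timed automaton. Otherwise, let $\gamma_1$ be $\kappa$ on $U$ and $\kappa^2$ on $L$, and let $\gamma_2$ be $\kappa$ on $L$ and $\kappa^2$ on $U$. Proposition~\ref{prop:sep} and monotonicity give three cases.
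\begin{enumerate}
\item If $\gamma_1$ is feasible, then so is every valuation that is at least $\kappa$ on $U$.
\item If $\gamma_2$ is infeasible, then so is every valuation that is at least $\kappa$ on $L$.
\item Otherwise, $j\gamma_1$ is infeasible and $j\gamma_2$ is feasible for all $j\ge1$. So $\Gamma$ is not a finite union of boxes.
\end{enumerate}
The third case cannot occur if $L$ or $U$ is empty, because $\gamma_1$ and $\gamma_2$ then have the same order type.

In the first two cases one box is settled. The rest of $\NN^P$ is covered by slices $p=j$ with $p\in P$ and $j<\kappa$. The region is a finite union of boxes if and only if its intersection with each slice is. Each intersection is the region of an L/U automaton with one parameter fewer and norms at most $M\kappa$.

The recursion has depth at most $m$. As in Theorem~\ref{th:cutoff}, all numbers stay below $2^{s^{O(m)}}$, and so does the number of calls. A depth-first evaluation uses exponential space.
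\end{proof}

The rest of this section shows that doubly exponential size and exponential space cannot be avoided.

\begin{theorem}[Lower bounds]
\label{th:lower}
The following hold already for reachability of a location.
\begin{enumerate}
\item There are U-automata with $m$ parameters and size polynomial in $m$ such that every Boolean combination of linear equations and inequalities defining the region contains $2^{2^{\Omega(m)}}$ of them. Every definition as a disjunction of conjunctions of linear inequalities and congruences has $2^{2^{\Omega(m)}}$ disjuncts. The same holds for L-automata.
\item Equality and inclusion of regions are EXPSPACE-complete for U-automata, and for L-automata.
\item Whether the region of an L/U automaton is a finite union of boxes is EXPSPACE-complete.
\end{enumerate}
\end{theorem}

\subsection{Measuring a long period with one-sided bounds}
We treat both kinds of automata together. For U-automata, let $\trianglelefteq$ and $\lessdot$ stand for $\le$ and $<$. For L-automata, let them stand for $\ge$ and $>$. From now on $n\ge1$ is the number of stages of the construction. Define $N_0=1$ and $N_{i+1}=N_i(N_i+1)$, so that $N_n\ge2^{2^{n-1}}$.

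We use parameters $p_1,\dots,p_n$ and write $p_0$ for the constant $1$. The clocks are $y_0,\dots,y_n$ and $w_0,\dots,w_{n-1}$. The intention is that $y_i$ has period $N_i$ and $w_i$ has period $N_i+1$, so that they meet after time $N_{i+1}$. Let $H_i$ be the guard
\[y_0=1\wedge\bigwedge_{j<i}\big(y_j<w_j\wedge w_j\trianglelefteq p_j+1\wedge y_{j+1}\trianglelefteq p_{j+1}\big).\]
There are three families of transitions.
\begin{itemize}
\item $\beat_i$, for $0\le i\le n$, has guard $H_i$, together with $0<w_i\le y_i$ if $i<n$. It resets $y_0,\dots,y_i$ and $w_0,\dots,w_{i-1}$.
\item $\lag_i$, for $0\le i<n$, has guard $0<y_i<w_i\wedge w_i\trianglelefteq p_i+1$. It resets $w_i$.
\item $\exit_i$, for $1\le i\le n$, has guard $H_i\wedge y_i\lessdot p_i$. It leads to the target location.
\end{itemize}
An \emph{$i$-period} runs from the start, or from a reset of $y_i$, to the next $\beat_j$ or $\exit_j$ with $j\ge i$. Only completed periods count.

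\begin{lemma}
\label{lem:period}
Let $i\ge1$, and let $\gamma(p_j)=N_j$ for $1\le j<i$. Then the duration $D$ of every $i$-period satisfies $N_i\trianglelefteq D\trianglelefteq\gamma(p_i)$.
\end{lemma}
\begin{proof}
The second inequality is part of $H_i$. Put $N=N_{i-1}$, $y=y_{i-1}$ and $w=w_{i-1}$. Every $(i-1)$-period lasts exactly $N$, by the guard $y_0=1$ or by induction. Suppose the $i$-period consists of $r$ of them.

During the first, $w=y$. So $\lag_{i-1}$ is disabled there, and $r\ge2$. Each later one starts with $w>y$. It allows at most one $\lag_{i-1}$, after which $w<y$. This transition must be taken if the period ends with $\beat_{i-1}$. It must not be taken in the last period, which ends under $H_i$.

Thus $w$ divides the $i$-period into exactly $r-1$ intervals, each of length $\trianglelefteq N+1$. Hence $rN\trianglelefteq(r-1)(N+1)$, that is, $N+1\trianglelefteq r$. This gives $N_i\trianglelefteq rN=D$.
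\end{proof}

Let $\nu$ be the valuation $\nu(p_i)=N_i$. The \emph{regular run} takes, at each positive integer time $\tau$, the transition $\beat_i$ for the greatest $i\le n$ such that $N_i$ divides $\tau$. It also takes $\lag_j$ whenever $N_j+1$ divides $\tau$ and $N_{j+1}$ does not. Since $N_j$ and $N_j+1$ are coprime, all its guards hold under $\nu$.

\begin{lemma}
\label{lem:lex}
Suppose that the target can be entered only by an exit, or at or after a $\beat_n$, and that the regular run and the exits are available until the first $\beat_n$. Let $i$ be the first index with $\gamma(p_i)\ne N_i$. Then $\gamma$ is feasible if and only if $N_i\lessdot\gamma(p_i)$.
\end{lemma}
\begin{proof}
If $N_i\lessdot\gamma(p_i)$, follow the regular run before time $N_i$ and take $\exit_i$ at that time. Otherwise, Lemma~\ref{lem:period} shows that no $i$-period can be completed. It also shows that each $j$-period with $j<i$ lasts exactly $N_j$, which rules out $\exit_j$.
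\end{proof}

\subsection{Simulating a counter machine}
Take a deterministic machine with three counters that sets them to $0$ before it accepts. We call the $n$-periods \emph{rounds}. After an initial round, each round simulates one instruction.

Each counter has two clocks $x$ and $\bar x$. The locations hold the state of the machine and ensure that each of these six clocks is reset exactly once per round. The transition $\beat_n$ advances the machine. The other beats and the lags are loops at all these locations, and the exits leave from all of them. For each counter the guards are as follows.
\begin{itemize}
\item In the initial round, $x$ is reset under $y_n\trianglelefteq1$ and $\bar x$ under $y_n\trianglelefteq p_n-1$.
\item In a round that changes the counter by $\epsilon\in\{-1,0,1\}$, the clock $x$ is reset under $x\trianglelefteq p_n+\epsilon$, and $\bar x$ under $\bar x\trianglelefteq p_n-\epsilon$.
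\item Each reset of $x$ tests either $y_n=1$ or $y_n>1$. The result is stored as the answer to a zero test in the next round.
\item The round in which the machine accepts requires $y_n=1$ at the reset of $x$, and $\bar x=1$ at its closing $\beat_n$. That transition enters the target.
\end{itemize}
In the version \emph{with input} there are two more parameters $b$ and $\bar b$. The initial guards of the first counter are then $y_n\trianglelefteq b+1$ for $x$ and $y_n\trianglelefteq\bar b+1$ for $\bar x$. Both versions have parameters of one kind only, and size polynomial in $n$ and the machine.

\begin{lemma}
\label{lem:sim}
Let $p_1,\dots,p_n$ have the values $\nu$ and put $N=N_n$. In the version with input, let $b+\bar b=N-2$ and start the machine with $b$ in its first counter. All other counters start at $0$. If the target is reachable, the machine accepts. If the machine accepts with all counters staying at most $N-2$, the target is reachable.
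\end{lemma}
\begin{proof}
By Lemma~\ref{lem:period}, every round lasts $N$ and no exit is possible. Consider a run to the target and fix a counter. Let $o_j$ and $\bar o_j$ be the values of $y_n$ when $x$ and $\bar x$ are reset in round $j$. The guards say that
\[o_j\trianglelefteq o_{j-1}+\epsilon_j,\qquad \bar o_j\trianglelefteq\bar o_{j-1}-\epsilon_j,\]
and the two initial guards add up to $o_0+\bar o_0\trianglelefteq N$. In the last round the sum is $1+(N-1)=N$. Hence all these inequalities, including both initial guards, are equalities. So $o_j-1$ is the value of the counter, and all zero tests are answered correctly.

Conversely, follow the regular run. In a round that gives the counter the value $c$, reset $x$ at $y_n=1+c$ and $\bar x$ at $y_n=N-1-c$.
\end{proof}

\subsection{The proof of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
1) Use the version with input, so that $m=n+2$. Take a fixed machine that tests whether $b$ is a square by subtracting successive odd numbers, with counters at most $b+2$. For large $n$, consider the segment on which $p_1,\dots,p_n$ have the values $\nu$, $0\le b\le N/2$ and $\bar b=N-2-b$. By Lemma~\ref{lem:sim}, its feasible points are those where $b$ is a square.

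Feasibility changes $\Omega(\sqrt N)$ times along the segment. A linear equation or inequality changes its truth value at most twice. A conjunction of linear inequalities and congruences meets the segment in an arithmetic progression. By a classical theorem of Fermat and Euler, no four distinct squares are in arithmetic progression. So both kinds of description have size $\Omega(\sqrt N)=2^{2^{\Omega(m)}}$.

2) By Theorem~\ref{th:boxes}, if an inclusion fails, it fails at a valuation of exponential bit length. This gives the upper bound.

A Turing machine that uses space $2^r$ can be simulated by three counters with values at most $2^{O(2^r)}$, by storing the two halves of its tape as numbers \cite{FMR68}. Thus every problem in EXPSPACE reduces in polynomial time to acceptance by a three-counter machine that starts at zero and never exceeds $N_n-2$, with $n$ in unary.

Use the version without input. By Lemma~\ref{lem:lex}, the feasible valuations other than $\nu$ form a finite union of boxes $\Lambda$ that does not depend on the machine. By Lemma~\ref{lem:sim}, the region is $\Lambda\cup\{\nu\}$ if the machine accepts, and $\Lambda$ otherwise. Compare it with the region obtained from a machine that rejects.

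3) The upper bound is Theorem~\ref{th:boxes}. For hardness, modify the automaton of 2). After the accepting round, reset a clock $x$ and enter the target under $l\le x\le u$, where $l$ and $u$ are new parameters. The exits are unchanged. If the machine rejects, the region is $\Lambda\times\NN^2$. If it accepts, the slice at $\nu$ is $l\le u$, which is not a finite union of boxes.
\end{proof}

The learning method of \cite{DLLC18} describes the boundary by finitely many hyperplanes. The same simulation shows that Theorem~\ref{th:boxes} does not extend from boxes to such descriptions.

\begin{proposition}
For L/U automata with one parameter of each kind, it is undecidable whether the region is a Boolean combination of linear inequalities.
\end{proposition}
\begin{proof}
One branch reaches the target exactly when $l<u$. A second branch waits for an even integer time in $[l,u]$ and resets all clocks. It then simulates a counter machine as above, with $u$ in place of $p_n$, with $\trianglelefteq$ read as $\le$, and with rounds delimited by the guard $l\le y_n\le u$. The proof of Lemma~\ref{lem:sim} applies when $l=u=N$.

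If the machine does not accept, the region is $l<u$. If it accepts, the region contains $(N,N)$ for all large even $N$ and for no odd $N$. No Boolean combination of linear inequalities behaves in this way.
\end{proof}

\section{Conclusion}
\label{sec:con}
For L/U automata with integer parameters, the obstacle to exact synthesis lies in the wedges where a lower-bound and an upper-bound parameter have comparable size. Outside them the region can be computed. Approximating it inside them is enough to evaluate exactly every polarized formula whose free variables have one sign. We have also decided when a cutoff on values alone exists, and shown that descriptions by linear inequalities can require doubly exponential size even for L-automata and U-automata.

Two questions remain. The termination proof for Theorem~\ref{th:logic} gives no bound on $C$, so the complexity of polarized formulas is open. Our lower bound uses parameter-free comparisons between clocks, as the model of \cite{HRSV02,BL09,DLLC18} allows, and a number of clocks linear in the number of parameters. We do not know whether it holds for a fixed number of clocks.

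\end{document}
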